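\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sep}{\mathord{\star}}

\title{Minimum Probabilistic Finite State Learning on Finite Data Sets: A Short Proof of Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Paulson and Griffin (arXiv:1501.01300) that fitting a unifilar probabilistic finite state machine with the fewest states to a finite sequence is $\mathrm{NP}$-hard. Given a graph, we write down one explicit sequence whose minimum number of states exceeds the chromatic number by at least zero and at most six. No linear program, random sampling or limit theorem is involved. Histories have length two, as in the original proof. The argument applies to Pearson's $\chi^2$ test and the Kolmogorov--Smirnov test at every fixed significance level, and to comparison of frequencies within any fixed tolerance between zero and one.
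\end{abstract}

\section{Introduction}

Computational mechanics describes an observed process by a machine whose states are groups of histories with the same predictions \cite{SC01}. The CSSR algorithm \cite{SS04} builds such a machine from data, with a statistical test deciding which predictions count as the same. Paulson and Griffin \cite{PG15} observed that on a finite sequence CSSR may use more states than necessary. They posed the exact minimization as the Minimum State Deterministic pFSA (MSDpFSA) Problem, and their main theorem states that it is $\mathrm{NP}$-hard.

Their argument aims to make the outcomes of the test reproduce an arbitrary graph. It assigns histories to vertices component by component, pads the graph, solves a linear program for transition probabilities, argues that the resulting Markov chain is irreducible, and draws a long random sequence from that chain. Two of these steps need more justification than they receive. The length of the sequence is not bounded, and the linear program as printed has an optimum in which all the distributions coincide (set each variable $z^{+}$ and $z^{-}$ to $\epsilon/2$). Our proof uses none of these steps.

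Several earlier hardness results concern automata without probabilities. Pfleeger \cite{Pfl73} treats incompletely specified machines, and Gold \cite{Gold78} treats automata consistent with labeled examples. Closest to ours are the reductions from graph coloring of Gawrychowski, Je\.z and Maletti \cite[Sec.~4]{GJM11} and of Zhang \cite{Zha20}; the latter is reviewed, and extended to prefixes of a single string, by Dumitru, Yoshinaka and Shinohara \cite{DYS26}. In these reductions vertices and edges are symbols, and the word $ve$ behaves in conflicting ways at the two ends $v$ of the edge $e$. We borrow this gadget. Those results do not apply to MSDpFSA directly, since its input carries no labels and each history is constrained by its observed frequencies.

What we add is a way to express the gadget in frequencies. Statistical indistinguishability is not transitive: some sample is accepted against each of two samples that are rejected against one another. That sample can act as a ``don't care'' label. It lets us follow every vertex by every edge equally often, so that all vertices look alike to the test and the graph is enforced through unifilarity. The same three samples then serve for every graph. The only outside result needed for the theorem is the $\mathrm{NP}$-hardness of graph coloring \cite{Karp72}.

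\section{Notation and Preliminaries}

Let $\mathbf{y}$ be a finite sequence over an alphabet $\mathcal{A}$, and let $W$ be the set of its contiguous substrings of length $L$, called \emph{histories}. A \emph{sample} is a multiset of symbols. The sample $S(\mathbf{w})$ of a history $\mathbf{w}$ has one copy of $\sigma$ for each occurrence of $\mathbf{w}\sigma$ in $\mathbf{y}$.

A \emph{test} is a symmetric relation $\sim$ on samples, where $S\sim S'$ means that the hypothesis of a common distribution is accepted. We use two properties:
\begin{itemize}
\item[(T1)] $S\sim S$ for every sample $S$.
\item[(T2)] There are samples $A,B,C$ of a common size $m$, over the symbols $0$ and $1$, with
\[
A\sim B,\qquad B\sim C,\qquad A\not\sim C.
\]
\end{itemize}

For example, Pearson's test at level $0.05$ satisfies (T2) with
\begin{equation}
A=\{0,0\},\qquad B=\{0,1\},\qquad C=\{1,1\}.
\label{eqn:triple}
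\end{equation}
The three statistics are $4/3$, $4/3$ and $4$, and the critical value is $3.84\ldots$

Three tests appear in \cite{PG15}. Pearson's test and the Kolmogorov--Smirnov (KS) test are named in the problem statement. The hardness proof works with the \emph{tolerance test}, which accepts when the relative frequencies of each symbol differ by at most $\epsilon$. We use the usual asymptotic critical values, and omit from Pearson's table any symbol seen in neither sample (see also Remark~\ref{rem:df}).

\begin{proposition}
Properties (T1) and (T2) hold for the tolerance test with any $\epsilon\in(0,1)$, and for the KS and Pearson tests at any level $\alpha\in(0,1)$.
\label{prop:tests}
\end{proposition}
\begin{IEEEproof}
Equal samples have statistic zero, which gives (T1). For (T2), let $m$ be a multiple of $3$ and let $S_k$ consist of $k$ ones and $m-k$ zeros. On distinct $S_j$ and $S_k$, the three tests compare the respective statistics
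\[
\frac{|j-k|}{m},\qquad
\frac{|j-k|}{\sqrt{2m}},\qquad
\frac{(j-k)^2}{j+k}+\frac{(j-k)^2}{2m-j-k}
\]
with a fixed positive critical value. Consider their values along the following chains of samples.
\begin{center}
\footnotesize
\begin{tabular}{l l c c}
\hline
test & chain & consecutive terms & the two ends\\
\hline\hline
tolerance & $S_0,\dots,S_m$ & $1/m$ & $1$\\
KS & $S_0,\dots,S_m$ & $1/\sqrt{2m}$ & $\sqrt{m/2}$\\
Pearson & $S_{m/3},\dots,S_{2m/3}$ & $\leq 3/m$ & $2m/9$\\
\hline
\end{tabular}
\end{center}
For large $m$, consecutive terms are accepted and the two ends are rejected. Let $A$ be the first term, $C$ the earliest term with $A\not\sim C$, and $B$ the term just before $C$.
\end{IEEEproof}

\section{Problem Formulation}

For $\mathbf{w},\mathbf{u}\in W$, there is a \emph{transition} $\mathbf{w}\xrightarrow{\sigma}\mathbf{u}$ if deleting the first symbol of $\mathbf{w}\sigma$ leaves $\mathbf{u}$.

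\begin{definition}[MSDpFSA \cite{PG15}]
Fix a test. Given $\mathcal{A}$, $\mathbf{y}$ and $L$, assign a state $q(\mathbf{w})$ to each $\mathbf{w}\in W$, using as few states as possible, so that whenever $q(\mathbf{w})=q(\mathbf{w}')$ we have:
\begin{enumerate}
\item \emph{Compatibility:} $S(\mathbf{w})\sim S(\mathbf{w}')$.
\item \emph{Unifilarity:} if $\mathbf{w}\xrightarrow{\sigma}\mathbf{u}$ and $\mathbf{w}'\xrightarrow{\sigma}\mathbf{u}'$, then $q(\mathbf{u})=q(\mathbf{u}')$.
\end{enumerate}
\end{definition}

This is the integer program of \cite[Definition~1]{PG15} in words. There the variables $x_{ij}$ encode the assignment $q$, the constraints containing $\mu_{il}$ express compatibility, those containing $y^{\sigma}_{jk}$ express unifilarity, and the objective counts the states in use. From now on $L=2$, and $\opt(\mathbf{y})$ denotes the minimum number of states.

\begin{remark}
Our transitions follow the worked example of \cite{PG15}. One could instead keep a transition only when $\mathbf{w}\sigma$ occurs in $\mathbf{y}$. The proof covers both conventions, because its lower bound uses only transitions that occur and its upper bound respects all transitions.
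\end{remark}

\section{Computational Complexity of MSDpFSA}

Fix a test satisfying (T1) and (T2), together with $A$, $B$, $C$ and $m$. The proof has two stages: (i) we turn a graph $G$ into a sequence whose optimum is within six of the chromatic number $\chi(G)$; (ii) we remove this slack by taking copies of the graph.

\subsection{The Sequence of a Graph}

Let $G=(V,E)$ be a simple graph with at least one edge. Call one end of each edge $e$ its tail $t(e)$ and the other its head $h(e)$. For \emph{every} $v\in V$ and $e\in E$, put
\[
S_{v,e}=\begin{cases}
A & v=t(e),\\
C & v=h(e),\\
B & \text{otherwise.}
\end{cases}
\]
The alphabet is the disjoint union of $V$, $E$ and $\{0,1,\sep\}$. Write one block $\sep\,v\,e\,b$ for each of the $m$ elements $b$ of each $S_{v,e}$, in any order, and finish with $\sep$:
\begin{equation}
\mathbf{y}_G=\Bigl(\,\prod_{v\in V}\;\prod_{e\in E}\;\prod_{b\in S_{v,e}}\sep\,v\,e\,b\Bigr)\,\sep .
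\label{eqn:sequence}
\end{equation}
This sequence has length $4m|V||E|+1$. Its histories are of four kinds, listed with their samples in Table~\ref{table:states}. There $n_b$ is the total number of occurrences of $b$ in $A$, $C$ and $|V|-2$ copies of $B$, which does not depend on $e$.

\begin{table}[ht]
\centering
\caption{Histories of $\mathbf{y}_G$, and their states under a coloring $c$}
\label{table:states}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c l l}
\hline
history & sample & state\\
\hline\hline
$\sep v$ & $m$ copies of each edge & $c(v)$\\
$ve$ & $S_{v,e}$ & $q_A$ if $c(v)=c(t(e))$, else $q_C$\\
$eb$ & $n_b$ copies of $\sep$ & $r_b$\\
$b\sep$ & (not needed) & $s_b$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}
$\chi(G)\leq\opt(\mathbf{y}_G)\leq\chi(G)+6$.
\label{prop:bounds}
\end{proposition}
\begin{IEEEproof}
\emph{Lower bound.} Let $q$ be a feasible assignment, and let $e$ be an edge with tail $u$ and head $v$. If $q(\sep u)=q(\sep v)$, then unifilarity on the symbol $e$ gives $q(ue)=q(ve)$. Compatibility then gives $A\sim C$, which is false. So $v\mapsto q(\sep v)$ is a proper coloring of $G$.

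\emph{Upper bound.} Let $c$ be a proper coloring with $\chi(G)$ colors. Assign states as in Table~\ref{table:states}, using the colors and six further states $q_A,q_C,r_0,r_1,s_0,s_1$.

We check compatibility. If $ve$ is in $q_A$, then $v\neq h(e)$ because $c$ is proper, so its sample is $A$ or $B$. If $ve$ is in $q_C$, then $v\neq t(e)$, so its sample is $B$ or $C$. Within any other state all samples are equal; in particular, $s_b$ holds only the history $b\sep$. Hence (T1) and (T2) give compatibility.

We check unifilarity. Every transition leads from one row of the table to the next, cyclically. In each case the new state is determined by the old state and the symbol read:
\begin{itemize}
\item from a color $i$, the symbol $e$ leads to $q_A$ if $i=c(t(e))$, and to $q_C$ otherwise;
\item from $q_A$ or $q_C$, the symbol $b$ leads to $r_b$;
\item from $r_b$, the symbol $\sep$ leads to $s_b$;
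\item from $s_b$, the symbol $v$ leads to $c(v)$.
\end{itemize}
The assignment is therefore feasible.
\end{IEEEproof}

To illustrate, take the path with edges $e=(u,v)$ and $f=(v,w)$, tails listed first, and the samples in Equation~\ref{eqn:triple}. Then $\mathbf{y}_G$, read row by row, is
\[
\begin{array}{lllll}
\sep ue0 & \sep ue0 & \sep uf0 & \sep uf1 & \\
\sep ve1 & \sep ve1 & \sep vf0 & \sep vf0 & \\
\sep we0 & \sep we1 & \sep wf1 & \sep wf1 & \sep\,.
\end{array}
\]
Merging $\sep u$ with $\sep v$ would merge $ue$ with $ve$, which the test forbids. Merging $\sep u$ with $\sep w$ merges $ue$ with $we$ and $uf$ with $wf$, and the test allows both.

\subsection{The Hardness Theorem}

\begin{theorem}
For every test satisfying (T1) and (T2), and in particular for every test in Proposition~\ref{prop:tests}, MSDpFSA is $\mathrm{NP}$-hard, even with $L=2$.
\label{thm:main}
\end{theorem}
\begin{IEEEproof}
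Given a nonempty graph $H$ and an integer $k$, it is $\mathrm{NP}$-hard to decide whether $\chi(H)\leq k$ \cite{Karp72}. We apply a standard amplification. Form $G$ from seven disjoint copies of $H$ by joining every two vertices in different copies. No color can appear in two copies, so $\chi(G)=7\chi(H)$. By Proposition~\ref{prop:bounds},
\[
\chi(H)\leq k\iff\opt(\mathbf{y}_G)\leq 7k+6 .
\]
The samples $A$, $B$, $C$ depend only on the test, so Equation~\ref{eqn:sequence} produces $\mathbf{y}_G$ from $H$ in deterministic polynomial time.
\end{IEEEproof}

\begin{remark}
Pearson's test is sometimes run with $|\mathcal{A}|-1$ degrees of freedom, whichever symbols are observed. The theorem holds for this version too. Its critical value is at least the value for one degree of freedom and, by Markov's inequality, at most $|\mathcal{A}|/\alpha$. Thus $m=O(|\mathcal{A}|)$ suffices in Proposition~\ref{prop:tests}, and running the test along the chain finds $A$, $B$ and $C$. Our alphabet does not depend on $m$, so the reduction remains polynomial.
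\label{rem:df}
\end{remark}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, some assumption such as (T2) is needed for a theorem covering both transition conventions. Suppose the test demands exactly equal relative frequencies and only observed transitions are kept. Then compatibility is an equivalence relation, and compatible histories have the same outgoing symbols. Moore's partition refinement \cite{Moore56} then finds the optimum in polynomial time.
\end{remark}

\section{Conclusion and Future Directions}

In this paper we derived the $\mathrm{NP}$-hardness of MSDpFSA from one explicit sequence and one failure of transitivity in the test.

The construction also bears on the approximation questions raised in \cite{PG15}. A feasible assignment for $\mathbf{y}_G$ within a factor $\rho$ of optimal yields a coloring of $G$ with at most $\rho(\chi(G)+6)\leq4\rho\chi(G)$ colors. Zuckerman \cite{Zuc07} proved that approximating $\chi(G)$ within $|V|^{1-\eta}$ is $\mathrm{NP}$-hard for every $\eta>0$. So MSDpFSA has no polynomial time constant factor approximation unless $\mathrm{P}=\mathrm{NP}$.

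As in \cite{PG15}, our alphabet grows with the graph. This is unavoidable for fixed $L$, since $|W|\leq|\mathcal{A}|^L$. The case of a fixed alphabet and growing $L$ is not treated here, and would be a natural next step.

\end{document}
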